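\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Finite-Sample Ordering of Minimum and Maximum Angles on High-Dimensional Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take $n$ independent uniform points on the unit sphere of $\RR^p$. Qi and Yang (2026) showed that, when $n$ and $p$ grow at arbitrary rates, the minimum angle $\Theta_{\min}$ and the supplement $\pi-\Theta_{\max}$ of the maximum angle have one and the same limit law. It is the limit law of the minimum $\Theta^*$ of $\binom n2$ independent angles. This paper asks how the three variables compare before the limit is taken. For all $n$ and $p$, the variable $\pi-\Theta_{\max}$ is stochastically the largest. The main result is that $\Theta_{\min}$ is stochastically the smallest whenever $n\le cp$, and that this fails at $n=Cp$ for large $p$, where $c$ and $C$ are absolute constants. The same linear threshold governs the coherence: for $3\le n\le cp$, \v{S}id\'ak's inequality is strictly reversed, at every cutoff, for the entries of a null Gaussian sample correlation matrix.
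\end{abstract}

\section{Introduction}\label{intro}

Angles between random directions are basic quantities in directional statistics, in packing and coding problems, and in the study of large correlation matrices. Let $X_1,\ldots,X_n$ be independent and uniformly distributed on $\mathbb S^{p-1}\subset\RR^p$, and write
\[
R_{ij}=X_i^TX_j,\qquad \Theta_{ij}=\arccos R_{ij},\qquad N=\binom n2 .
\]
The matrix $R=(R_{ij})$ is distributed as the sample correlation matrix of $n$ independent normal variables observed $p+1$ times. Uniformity of directions, or independence of variables, is often tested with
\[
\Theta_{\min}=\min_{i<j}\Theta_{ij},\qquad
\Theta_{\max}=\max_{i<j}\Theta_{ij},\qquad
L_{n,p}=\max_{i<j}|R_{ij}|.
\]
The last statistic is called the coherence.

Jiang~\cite{Jiang} and Cai and Jiang~\cite{CJ} found the limit laws of the coherence. Cai, Fan and Jiang~\cite{CFJ} found those of the extreme angles, in separate regimes of $(\ln n)/p$. Recently Qi and Yang~\cite{QY} gave a single normalization under which $\Theta_{\min}$ and $\pi-\Theta_{\max}$ converge to independent copies of one reversed Gumbel variable, however $n$ and $p$ tend to infinity. Their computation gives the same limit for the minimum $\Theta^*$ of $N$ independent copies of $\Theta_{12}$, whose law is
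\[
\PP(\Theta^*>\theta)=\PP(\Theta_{12}>\theta)^N .
\]

The limit theory therefore does not distinguish $\Theta_{\min}$, $\Theta^*$ and $\pi-\Theta_{\max}$. Yet the angles are only pairwise independent, and the three laws are different. For example, three directions can all be close to one another, but they cannot all be nearly opposite.

We ask whether the three laws are ordered for finite $n$ and $p$. Writing $U\st V$ when $\PP(U>x)\le\PP(V>x)$ for every $x$, the candidate ordering is
\begin{equation}\label{sandwich}
\Theta_{\min}\st\Theta^*\st\pi-\Theta_{\max}.
\end{equation}
Poisson approximation cannot decide this. At one end of the range the probabilities involved agree up to terms of third order, and at the other end they are exponentially small in $n^2$. We prove that the outer comparison and the right-hand comparison in \eqref{sandwich} always hold. The left-hand comparison holds up to a sample size of order $p$ and then breaks down.

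Section~\ref{main} states the results and relates them to earlier work. Section~\ref{proofs} contains the lemmas and the proofs.

\section{Main Results}\label{main}

We begin with the comparisons that need no condition on $n$ and $p$.

\begin{theorem}\label{thm1}
Let $n,p\ge2$, and let $\varphi_{ij}:[-1,1]\to[0,\infty)$, $i<j$, be nondecreasing. Then
\begin{align}
\EE\prod_{i<j}\varphi_{ij}(R_{ij})&\ge\EE\prod_{i<j}\varphi_{ij}(-R_{ij}),\label{flip}\\
\EE\prod_{i<j}\varphi_{ij}(R_{ij})&\ge\prod_{i<j}\EE\varphi_{ij}(R_{ij}).\label{prod}
\end{align}
In particular, $\Theta_{\min}\st\pi-\Theta_{\max}$ and $\Theta^*\st\pi-\Theta_{\max}$. Inequality \eqref{flip} holds for any independent random unit vectors whose laws are invariant under sign changes of the coordinates.
\end{theorem}

By Corollary 2.1 of \cite{QY}, the normalized statistic $\Theta_{\min}+\Theta_{\max}-\pi$ has a symmetric limit. In finite samples its median is exactly zero, but its mean is negative.

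\begin{corollary}\label{cor1}
For $n\ge3$ and $p\ge2$,
\[
\PP(\Theta_{\min}+\Theta_{\max}<\pi)=\tfrac12
\qquad\text{and}\qquad
\EE(\Theta_{\min}+\Theta_{\max})<\pi .
\]
\end{corollary}

The next theorem is the main result of the paper.

\begin{theorem}\label{thm2}
There is an absolute constant $c_0>0$ such that, whenever $3\le n\le c_0p$,
\begin{align}
\PP(\Theta_{\min}>\theta)&<\PP(\Theta_{12}>\theta)^N&&\text{for all }\theta\in(0,\pi),\label{one}\\
\PP(L_{n,p}\le a)&<\PP(|R_{12}|\le a)^N&&\text{for all }a\in(0,1).\label{two}
\end{align}
In particular, \eqref{sandwich} holds in this range.
\end{theorem}

\v{S}id\'ak's correction \cite{Sidak} calibrates a family of tests as if they were independent. For two-sided tests based on jointly normal statistics it is always conservative. For sample correlations the picture is different.

\begin{corollary}\label{cor2}
Given $\alpha\in(0,1)$, define $\theta$ and $a$ by
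$\PP(\Theta_{12}>\theta)^N=\PP(|R_{12}|\le a)^N=1-\alpha$.

\noindent(a) For all $n,p\ge2$, the rejection region $\{\Theta_{\max}\ge\pi-\theta\}$ has probability at most $\alpha$.

\noindent(b) If $3\le n\le c_0p$, each of the rejection regions $\{\Theta_{\min}\le\theta\}$ and $\{L_{n,p}>a\}$ has probability strictly between $\alpha$ and $-\ln(1-\alpha)$.
\end{corollary}

The range of $n$ in Theorem~\ref{thm2} is optimal up to the constant.

\begin{theorem}\label{thm3}
There is an absolute constant $C_0$ such that, whenever $C_0p\le n\le p^2/16$, both \eqref{one} and \eqref{two} are strictly reversed at $a=\cos\theta=11/\sqrt p$.
\end{theorem}

Thus, for large $p$, the smallest $n$ at which \eqref{sandwich} fails is of exact order $p$. The failure that we exhibit lies far outside the Gumbel window, so it is consistent with the absence of a transition in \cite{QY}. We have not optimized $c_0$ and $C_0$. In particular, we do not know whether \eqref{one} and \eqref{two} hold for all $3\le n\le p$.

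We close the section with the nearest earlier results. Inequality \eqref{one} is the spherical form of the \emph{birthday inequality} of Perkins~\cite{Perkins}. He proved it for hard spheres on a torus at low density, and showed by means of the Leech lattice that it can fail. Theorem~\ref{thm2} needs no low-density assumption: the expected number of points within angle $\theta$ of a given point may be of order $p$. The idea of obtaining a failure from an unusually good packing, used in Theorem~\ref{thm3}, is his.

In the language of random geometric graphs, \eqref{one} says that a set of $n$ vertices is less likely to be independent than in the Erd\H os--R\'enyi graph of the same density. Ma, Shen and Xie~\cite{MSX} obtained quantitative estimates of this kind for fixed edge density and $n$ up to a small multiple of $\sqrt p$, in their work on Ramsey numbers. See \cite{HMS} for a Gaussian version. Theorem~\ref{thm2} gives only the sign of the difference, but gives it for every density and for $n$ up to order $p$. Hansen~\cite{Hansen} computes the excess of triangles in thresholded correlation matrices, which is the effect behind \eqref{two} for $n=3$. An Erd\H os--R\'enyi type lower bound for cliques appears in Deka, Luo and Wu~\cite[Proposition 4.1]{DLW}, and we include \eqref{prod} mainly to complete \eqref{sandwich}.

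The proof of Theorem~\ref{thm1} combines Griffiths' first inequality \cite{Griffiths} with the embedding of Ising spins by reflections, as in Wolff~\cite{Wolff}. The proof of Theorem~\ref{thm2} uses the cavity function and virial identities, both familiar from the theory of hard spheres. Its main point is that the cavity function is positive definite in the sense of Schoenberg~\cite{Schoenberg} and is also nearly log-concave when $n/p$ is small. Together these properties force its first nonconstant harmonic to outweigh all harmonics of the wrong sign.

\section{Proofs}\label{proofs}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The uniform probability on $\mathbb S^{p-1}$ is $\sigma$. A coordinate of a uniform point on $\mathbb S^{d-1}$ has density
\[
f_d(r)=\kappa_d(1-r^2)^{(d-3)/2},\qquad
\kappa_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)},
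\]
so $f=f_p$ is the density of $R_{12}$. The constant $\kappa_d$ is strictly increasing and of order $\sqrt d$. If $U$ has density $f_d$ with $d\ge 8$, then for integers $j\ge1$ and for $0\le u\le d/4$,
\begin{equation}\label{mom}
\EE U^{2j}\le\Big(\frac{2j}{d}\Big)^j,\qquad
\EE(1-U^2)^{-u}=\frac{\kappa_d}{\kappa_{d-2u}}\le1+\frac{Cu}{d}.
\end{equation}
Let $G_k=G_{k,p}$ be the Gegenbauer polynomials, orthogonal for the weight $f$ and normalized by $G_k(1)=1$. Let $\Pi_k$ be the projection of $L^2(\sigma)$ onto the spherical harmonics of degree $k$.

The first two lemmas collect standard facts.

\begin{lemma}\label{geg}
\noindent(i) If $X,X'$ are independent with density $\phi\in L^2(\sigma)$, then $X^TX'$ has density $f\sum_k\|\Pi_k\phi\|^2G_k$. Moreover,
\[
\|\Pi_1\phi\|^2=p\|\EE X\|^2,\qquad
\|\Pi_2\phi\|^2=\tfrac12p(p+2)\,\|\EE XX^T-p^{-1}\mathrm{Id}\|_{\mathrm{HS}}^2 .
\]
\noindent(ii) For $0\le\rho<1$, the Poisson kernel $K_{\rho,p}(r)=(1-\rho^2)(1-2\rho r+\rho^2)^{-p/2}$ satisfies $\int G_kK_{\rho,p}f=\rho^k$.

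\noindent(iii) Put $W=r^2+(1-r^2)U^2$. If $U$ has density $f_{p-1}$, then $|G_k(r)|\le\EE W^{k/2}$. If $U$ has density $f_{p+3}$ and $k\ge2$, then $|G_k''(r)|\le k^4\EE W^{(k-2)/2}$.

\noindent(iv) For $k\ge1$, $G_k(r)\ge0$ whenever $r\ge2\sqrt{(k-1)/p}$.
\end{lemma}

\begin{proof}
Parts (i) and (ii) are the Funk--Hecke, addition and Poisson formulas; see \cite{AH}. Part (iii) follows from Laplace's formula $G_k(r)=\EE(r+\mathrm i\sqrt{1-r^2}\,U)^k$, with $U$ of density $f_{p-1}$, and from
$G_{k,p}'=\frac{k(k+p-2)}{p-1}G_{k-1,p+2}$.
For (iv), the zeros of $G_k$ are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal, whose squared off-diagonal entries are
\[
\frac{j(j+p-3)}{(2j+p-2)(2j+p-4)}\le\frac jp,\qquad 1\le j\le k-1.\qedhere
\]
\end{proof}

\begin{lemma}\label{signs}
Let $\epsilon_1,\ldots,\epsilon_n$ be independent uniform signs, let $A_{ij},B_{ij}\ge0$, and put $\Psi_\pm=\prod_{i<j}(A_{ij}\pm B_{ij}\epsilon_i\epsilon_j)$. Then $\EE\Psi_-\le\EE\Psi_+$ and $\EE(\epsilon_1\epsilon_2\Psi_+)\ge0$.
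\end{lemma}

\begin{proof}
Expand the products. Every monomial in the signs has mean $0$ or $1$.
\end{proof}

In the remaining lemmas we assume $3\le n\le c_0p$, with $c_0$ sufficiently small. In particular $p$ is large. The constants $c,C$ do not depend on $c_0$. The entries $(R_{ij})_{i<j}$ have a joint density proportional to
\begin{equation}\label{dens}
(\det R)^\lambda\,\mathbf I(R\text{ is positive definite}),\qquad \lambda=\frac{p-n-1}{2};
\end{equation}
see \cite[Theorem 5.1.3]{Muirhead}. This density is continuously differentiable on $\RR^N$.

We treat \eqref{one} and \eqref{two} together, as the cases $\nu=1$ and $\nu=2$. Let $I=[-1,a]$ if $\nu=1$, and $I=[-a,a]$ if $\nu=2$. Set
\[
m=n-2,\qquad t=a\sqrt p,\qquad F=\PP(R_{12}\in I),\qquad
Q(a)=\frac{\PP(R_{ij}\in I\text{ for all }i<j)}{F^N}.
\]
We have to show that $Q(a)<1$.

Let $\Omega$ be the event that $R_{ij}\in I$ for all pairs other than $(1,2)$. Write $\PP_\Omega$ and $\EE_\Omega$ for probability and expectation given $\Omega$. Define
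\[
y(r)=\frac{\PP(\Omega\mid R_{12}=r)}{\PP(\Omega)},\qquad
H=\PP_\Omega(R_{12}\in I)=\int_Iyf .
\]
We call $y$ the cavity function. The density of $R_{12}$ under $\PP_\Omega$ is $yf$, and $y$ is even if $\nu=2$. The box $I^N$ has $\nu N$ faces that move with $a$. By symmetry, the joint density has integral $\PP(\Omega)y(a)f(a)$ over each of them. Hence, wherever $Q(a)>0$,
\begin{equation}\label{deriv}
\frac{Q'(a)}{Q(a)}=\nu Nf(a)\Big(\frac{y(a)}{H}-\frac1F\Big).
\end{equation}

Let $\mathcal F$ be the $\sigma$-field generated by $X_3,\ldots,X_n$. Under $\PP_\Omega$ and given $\mathcal F$, the points $X_1,X_2$ are independent and uniform on
\[
A=\{x\in\mathbb S^{p-1}:x^TX_k\in I\text{ for }3\le k\le n\}.
\]
Let $\xi_1,\xi_2$ be their projections onto the $m$-dimensional span of $X_3,\ldots,X_n$.

\begin{lemma}\label{cav}
Let $0<a\le1/4$.

\noindent(i) We have $y=\sum_kb_kG_k$, where $b_k=\EE_\Omega\|\Pi_k(\mathbf I_A/\sigma(A))\|^2\ge0$ and $\sum_kb_k<\infty$. If $\nu=2$, then $b_k=0$ for odd $k$.

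\noindent(ii) The function $y(r)(1-r^2)^{m/2}$ is positive and log-concave on $(-1,1)$.

\noindent(iii) We have $H\le CF$. There are $\mathcal F$-measurable $w_3,\ldots,w_n\ge0$ with $\EE_\Omega w_k\ge c\,y(a)f(a)/F$ such that
\begin{align}
(p-m)\,\EE_\Omega(X_1\mid\mathcal F)&=-\sum_kw_kX_k&&\text{if }\nu=1,\label{vir1}\\
m-p\,\EE_\Omega(\|\xi_1\|^2\mid\mathcal F)&=2a\sum_kw_k&&\text{if }\nu=2.\label{vir2}
\end{align}
\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{geg}(i) given $\mathcal F$, and note that $\sum_kb_k=\EE_\Omega\sigma(A)^{-1}\le1/\PP(\Omega)$. If $\nu=2$, then $A=-A$.

(ii) Positivity holds because $X_3,\ldots,X_n$ can be nearly orthogonal to each other and to $X_1,X_2$. Write $\det R=(1-R_{12}^2)\det S$, where $S$ is the Schur complement of the leading $2\times2$ block. The map $R\mapsto S$ is concave in the positive semidefinite order, so $\det S$ is log-concave in $R$. The event $\Omega$ is a convex condition on $R$. By \eqref{dens} and Pr\'ekopa's theorem \cite{Prekopa}, which states that marginals of log-concave functions are log-concave, $y(r)f(r)(1-r^2)^{-\lambda}$ is log-concave. Finally, $(p-3)/2-\lambda=m/2$.

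(iii) Work under $\PP_\Omega$ given $\mathcal F$. The density of $\xi_1$ is proportional to $(1-\|x\|^2)_+^{(p-m-2)/2}$ on the polyhedron
\[
D=\{x\in\operatorname{span}(X_3,\ldots,X_n):x^TX_k\in I\text{ for }3\le k\le n\}.
\]
Let $h_k$ be the conditional density of $R_{1k}=\xi_1^TX_k$ at $a$, and put
\[
w_k=h_k\,\EE_\Omega(1-\|\xi_1\|^2\mid\mathcal F,R_{1k}=a).
\]
Apply the divergence theorem on $D$ to the fields $v(1-\|x\|^2)_+^{(p-m)/2}$, with $v$ constant. This gives \eqref{vir1}, since $X_1$ and $\xi_1$ have the same conditional mean. The field $x(1-\|x\|^2)_+^{(p-m)/2}$ gives \eqref{vir2}.

The set $D$ is convex and contains $0$. Its face $\{x^TX_k=a\}$ is convex and contains $aX_k$, the point of that hyperplane nearest to $0$. Use polar coordinates about $0$ in $D$, and about $aX_k$ in the face. On each ray, the constraints restrict the radius to an initial segment. Hence $1-\|\xi_1\|^2$ stochastically dominates a $\mathrm{Beta}(\frac{p-m}2,\frac m2)$ variable. Given also $R_{1k}=a$, it dominates $1-a^2$ times a $\mathrm{Beta}(\frac{p-m}2,\frac{m-1}2)$ variable, read as $1$ if $m=1$. It follows that $w_k\ge h_k/2$, and that $(1-\|\xi_1\|^2)^{-1/2}$ has mean at most $C$ under both conditionings.

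Next,
\[
R_{12}=\xi_1^T\xi_2+\sqrt{(1-\|\xi_1\|^2)(1-\|\xi_2\|^2)}\;U,
\]
where $U$ has density $f_{p-m}\le C\sqrt p$ and is independent of $(\mathcal F,\xi_1,\xi_2)$. If $\nu=2$, the probabilities
\[
\PP_\Omega(R_{12}\in I\mid\mathcal F)
\qquad\text{and}\qquad
\pi_k=\PP_\Omega(R_{12}\in I\mid\mathcal F,R_{1k}=a)
\]
are therefore at most $C\min(t,1)\le CF$. If $\nu=1$, they are at most $2F$, because $F\ge1/2$. In particular $H\le CF$.

The joint density has the same integral over the faces $\{R_{12}=a\}$ and $\{R_{1k}=a\}$ of $I^N$. Therefore
$y(a)f(a)=\EE_\Omega(h_k\pi_k)\le CF\,\EE_\Omega w_k$.
\end{proof}

The next two lemmas bound the coefficients $b_k$ from above and from below at a supposed stationary point of $Q$.

\begin{lemma}\label{upper}
Suppose that $0<a\le1/4$ and $Q'(a)=0$. Then $c\le y(a)\le C$, and
\begin{equation}\label{growth}
\sum_kk^4b_k\rho^k\le C(1-\rho^2)^{-Cn}\qquad\text{for }2a\le\rho<1 .
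\end{equation}
\end{lemma}

\begin{proof}
By \eqref{deriv} and Lemma~\ref{cav}(iii), $y(a)=H/F\le C$. Let $s$ be a supergradient at $a$ of the concave function $\ln y(r)+\frac m2\ln(1-r^2)$. Then
\begin{equation}\label{tangent}
y(r)\le y(a)e^{s(r-a)}(1-r^2)^{-m/2},\qquad -1<r<1 .
\end{equation}
If $\nu=2$, the concave function is even, so $s\le0$. If $\nu=1$ and $s>0$, then
\[
F=\frac{H}{y(a)}\le\int_{-1}^ae^{s(r-a)}f(r)\,dr+\EE(1-R_{12}^2)^{-m/2}-1 .
\]
By \eqref{mom}, this implies $(1-e^{-s/\sqrt p})\,\PP(R_{12}<-1/\sqrt p)\le Cn/p$. In both cases, therefore, $s\le s_0:=Cn/\sqrt p$.

From \eqref{tangent}, \eqref{mom} and the Cauchy--Schwarz inequality,
\[
1=H+\nu\int_a^1yf\le y(a)+2y(a)\,\EE\big[e^{s_0|R_{12}|}(1-R_{12}^2)^{-m/2}\big]\le Cy(a).
\]
This proves the first assertion.

Let $2a\le\rho<1$. By Lemma~\ref{geg}(ii), $Y(\rho):=\sum_kb_k\rho^k=\int yK_{\rho,p}f$. For $r\le a$ we have $K_{\rho,p}(r)\le1$, so that range contributes at most $1$. For $r>a$ we use \eqref{tangent} and obtain
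\[
Y(\rho)\le1+C\int_{-1}^1e^{s_0|r|}(1-2\rho r+\rho^2)^{-m/2}g(r)\,dr,
\qquad g=K_{\rho,p-m}\,f_{p-m}.
\]
Here $g$ is a probability density. If $\rho>1/4$, the integral is at most $e^{s_0}(1-\rho)^{-m}\le(1-\rho^2)^{-Cn}$. If $\rho\le1/4$, then
\[
\frac{1-r^2}{1-2\rho r+\rho^2}=1-\frac{(r-\rho)^2}{1-2\rho r+\rho^2}\le1-\frac{(r-\rho)^2}{2},
\]
so $g(r)\le C\sqrt p\,e^{-cp(r-\rho)^2}$. Also $(1-2\rho r+\rho^2)^{-m/2}\le e^{2m\rho|r|}$. With $z=s_0+2m\rho$, the integral is then at most $C\exp(z\rho+Cz^2/p)\le Ce^{Cn\rho^2}$. In both cases,
\[
Y(\rho)\le C(1-\rho^2)^{-Cn}.
\]
Finally put $\rho_1=\rho\sqrt{2-\rho^2}$. Then $1-\rho_1^2=(1-\rho^2)^2$ and $k^4\rho^k\le C(1-\rho^2)^{-4}\rho_1^k$. The bound on $Y(\rho_1)$ gives \eqref{growth}.
\end{proof}

\begin{lemma}\label{lower}
Suppose that $0<a\le1/4$ and $Q'(a)=0$. Then
\[
b_1\ge c\,e^{-2t^2}\min(n,\sqrt p)\quad\text{if }\nu=1,
\qquad\qquad
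b_2\ge c\,e^{-2t^2}n\quad\text{if }\nu=2 .
\]
\end{lemma}

\begin{proof}
Since $f(a)\ge c\sqrt p\,e^{-t^2}$, Lemmas~\ref{cav} and~\ref{upper} give
\begin{equation}\label{wk}
\EE_\Omega w_k\ge c\sqrt p\,e^{-t^2}/F .
\end{equation}

Let $\nu=2$. Then $F\le Ct$, so $a\,\EE_\Omega w_k\ge ce^{-t^2}$. By \eqref{vir2}, the compression of $\EE_\Omega(X_1X_1^T\mid\mathcal F)-p^{-1}\mathrm{Id}$ to the span of $X_3,\ldots,X_n$ has trace $-2a\sum_kw_k/p$. Lemma~\ref{geg}(i) and the Cauchy--Schwarz inequality yield
\[
b_2\ge\frac1{2m}\EE_\Omega\Big(2a\sum_kw_k\Big)^2\ge c\,n\,e^{-2t^2}.
\]

Now let $\nu=1$. Put $J=\one^TR^{-1}\one$, where $\one\in\RR^n$ is the vector of ones. Every $v\in\RR^n$ satisfies $(\one^Tv)^2\le J\,v^TRv$. Taking $v=(0,0,w_3,\ldots,w_n)$ and using \eqref{vir1}, we get $\sum_kw_k\le p\sqrt J\,\|\EE_\Omega(X_1\mid\mathcal F)\|$. Hence
\begin{equation}\label{cs}
\Big(\EE_\Omega\sum_kw_k\Big)^2\le p\,b_1\,\EE_\Omega J .
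\end{equation}
It remains to bound $\EE_\Omega J$.

First condition on $\Omega_0=\Omega\cap\{R_{12}\in I\}$. The vector field $(1-R_{ij})_{i<j}$ on $\RR^N$ has divergence $-N$. The derivative of $\ln\det R$ along it is $\operatorname{tr}\{R^{-1}(\one\one^T-R)\}=J-n$. The divergence theorem on $I^N$, with the weight \eqref{dens}, gives
\[
\lambda\{\EE(J\mid\Omega_0)-n\}-N=N(1-a)\frac{y(a)f(a)}{H}=N(1-a)\frac{f(a)}F\le CN\sqrt p .
\]
Thus $\EE(J\mid\Omega_0)\le Cn(1+n/\sqrt p)$.

To pass from $\Omega_0$ to $\Omega$, note that $u=1/J=\min\{v^TRv:\one^Tv=1\}$ is concave in $R$. Also $\det R=n\,u\det R_0$, where $R_0$ is the compression of $R$ to $\one^\perp$. So the law of $R$ under $\PP_\Omega$ is $u^\lambda\,d\mu$ for a finite log-concave measure $\mu$, and $\psi(x)=\mu(u>x)$ is log-concave. Borell's inequality \cite{Borell} states that, for an integrable log-concave $\psi$ on $[0,\infty)$, the function
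\[
z\mapsto\frac1{\Gamma(z)}\int_0^\infty x^{z-1}\psi(x)\,dx
\]
is log-concave on $(0,\infty)$. Here this function equals $\int u^z\,d\mu/\Gamma(z+1)$. Comparing its values at $\lambda-1$, $\lambda$ and $\lambda+1$ gives $\EE_\Omega J\cdot\EE_\Omega u\le(\lambda+1)/\lambda\le2$. On the other hand,
\[
\EE_\Omega u\ge H\,\EE(u\mid\Omega_0)\ge\frac{H}{\EE(J\mid\Omega_0)},\qquad H=y(a)F\ge c .
\]
Therefore $\EE_\Omega J\le Cn(1+n/\sqrt p)$. With \eqref{wk} and \eqref{cs}, this gives $b_1\ge ce^{-2t^2}n/(1+n/\sqrt p)$.
\end{proof}

\begin{lemma}\label{nostat}
There is an absolute constant $a_0\in(0,1/4]$ such that, if $c_0$ is small enough, $Q'(a)\ne0$ for all $a\in(0,a_0]$.
\end{lemma}

\begin{proof}
Suppose that $0<a\le1/4$ and $Q'(a)=0$. By \eqref{deriv}, $y(a)=\EE\{y(R_{12})\mid R_{12}\in I\}$. That is,
\begin{equation}\label{balance}
\sum_{k\ge1}b_k\Delta_k=0,\qquad \Delta_k=G_k(a)-\EE\{G_k(R_{12})\mid R_{12}\in I\}.
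\end{equation}
Put $\ell=\max(2\nu,\lfloor t^2/4\rfloor+2)$. We consider in turn the term $k=\nu$, the other terms with $k<\ell$, and the terms with $k\ge\ell$.

If $\nu=1$, then $\Delta_1=\EE(a-R_{12}\mid R_{12}\le a)\ge c/\sqrt p$. If $\nu=2$, then $\Delta_2\ge2a^2/3$, because $G_2(r)=(pr^2-1)/(p-1)$ and $f$ decreases on $[0,a]$. By Lemma~\ref{lower},
\begin{equation}\label{gain}
b_1\Delta_1\ge c\,e^{-2t^2}\min\Big(\frac n{\sqrt p},1\Big)\quad(\nu=1),\qquad
b_2\Delta_2\ge c\,t^2e^{-2t^2}\frac np\quad(\nu=2).
\end{equation}

Every other $k$ with $1\le k<\ell$ and $b_k\ne0$ satisfies $k-1\le t^2/4$, and is even if $\nu=2$. By Lemma~\ref{geg}(iv), $G_k$ is then nonnegative at $a$ and on $[-1,1]\setminus I$. Since $\EE G_k(R_{12})=0$, it follows that $\Delta_k\ge0$.

For the remaining terms, set $T=\sum_{k\ge\ell}b_kG_k$ and $\rho_0=\frac12\min(1,\sqrt{\ell/n})$. We have $\rho_0\ge2a$, since $\ell\ge pa^2/4$ and $p\ge64n$. For $x\le\rho_0$, use $x^k\le(x/\rho_0)^\ell\rho_0^k$ and apply \eqref{growth} at $\rho_0$. For $x>\rho_0$, apply \eqref{growth} at $x$. As $n\rho_0^2\le\ell$, we obtain for all $x\in[0,1)$
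\begin{equation}\label{tail}
\sum_{k\ge\ell}k^4b_kx^k\le\big\{C\max(1,n/\ell)\,x^2\big\}^{\ell/2}(1-x^2)^{-Cn}.
\end{equation}
Let $W$ be as in Lemma~\ref{geg}(iii), where either $|r|\le a$, or $r=R_{12}$ is random and independent of $U$. We have $W\le r^2+U^2$, $1-W=(1-r^2)(1-U^2)$ and $a^2\le4\ell/p$. So \eqref{mom} gives
\[
\EE W^j\le(C\ell/p)^j\quad(1\le j\le\ell),\qquad \EE(1-W)^{-2Cn}\le C^\ell .
\]
Put $x=\sqrt W$ in \eqref{tail}, and apply Lemma~\ref{geg}(iii) and the Cauchy--Schwarz inequality. With $\eta=C_1\max(\ell,n)/p$ for a suitable absolute constant $C_1$, we find
\[
|T(a)|+2\,\EE|T(R_{12})|\le\eta^{\ell/2}\quad(\nu=1),\qquad
\sup_{|r|\le a}|T''(r)|\le p\,\eta^{\ell/2}\quad(\nu=2).
\]
The same bounds justify the termwise differentiation. If $\nu=2$, then $T$ is even, so $|T(a)-T(r)|\le t^2\eta^{\ell/2}$ for $r\in I$. Thus $|\sum_{k\ge\ell}b_k\Delta_k|$ is at most $\eta^{\ell/2}$ if $\nu=1$, and at most $t^2\eta^{\ell/2}$ if $\nu=2$.

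Choose $a_0$ and $c_0$ so small that $\eta\le e^{-20}$ whenever $a\le a_0$. Since $\eta\le C_1\ell n/p$ and $\ell\ge t^2/4$,
\[
\eta^{\ell/2}\le\eta^\nu e^{-10(\ell-2\nu)}\le C(n/p)^\nu\ell^2e^{-10\ell}\le C(n/p)^\nu e^{-2t^2}.
\]
Together with \eqref{balance} and \eqref{gain}, this gives $\min(\sqrt p,\,p/n)\le C$ if $\nu=1$, and $p/n\le C$ if $\nu=2$. Both are false when $c_0$ is small enough.
\end{proof}

The last lemma deals with the two ends of the range of $a$.

\begin{lemma}\label{ends}
\noindent(i) If $\nu=1$, then $Q(a)\le Q(0)<1$ for $-1<a\le0$. If $\nu=2$, then $Q(0+)<1$.

\noindent(ii) If $c_0$ is small enough, then $Q(a)<1$ for $a_0\le a<1$.
\end{lemma}

\begin{proof}
(i) Let $\nu=1$, $a\le0$ and $Q(a)>0$. Each function $x^TX_k-a\|x\|$ is convex, so $A$ is the intersection of the sphere with a convex cone. A geodesic of length less than $\pi$ that starts in $A$ therefore never returns to $A$ after leaving it. Now
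\[
y(r)=\EE_\Omega\Big[\sigma(A)^{-1}\,\mathbf I\big(rX_1+\sqrt{1-r^2}\,V\in A\big)\Big],
\]
where $V$ is a uniform unit vector orthogonal to $X_1$. Hence $y$ is nondecreasing, so $H\le y(a)F$. By \eqref{deriv}, $Q(a)\le Q(0)$.

Let $R=MM^T$ be the Cholesky factorization, obtained by applying the Gram--Schmidt process to $X_1,\ldots,X_n$. The $N$ entries $M_{ij}$, $j<i$, have independent uniform signs, and
\[
R_{ij}=\sum_{k<j}M_{ik}M_{jk}+M_{ij}M_{jj}.
\]
If all $R_{ij}\le0$, induction on $j$ shows that all $M_{ij}\le0$. The converse fails with positive probability, namely when $M_{32}$ is close to $0$. Hence $\PP(\text{all }R_{ij}\le0)<2^{-N}$, which says that $Q(0)<1$.

If $\nu=2$, then $Q(0+)$ is the joint density of $(R_{ij})_{i<j}$ at $0$, divided by $\kappa_p^N$. Adding the points one at a time shows that this density equals $\prod_{i=2}^n\kappa_p\kappa_{p-1}\cdots\kappa_{p-i+2}$, which is less than $\kappa_p^N$.

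(ii) Put $q=1-F$ and $q_+=\PP(R_{12}>a)\ge q/2$. By rotation invariance, the events $\{R_{ij}\notin I\}$ indexed by the edges of a forest are independent. Every graph with four edges contains a forest with three edges. With $\tau=\PP(R_{12},R_{13},R_{23}>a)$, the Bonferroni inequalities give
\begin{align*}
\PP(\text{all }R_{ij}\in I)&\le1-Nq+\tbinom N2q^2-\tau+N^4q^3,\\
F^N&\ge1-Nq+\tbinom N2q^2-N^3q^3 .
\end{align*}
So it suffices to prove that $\tau>16N^4q_+^3$.

We have $R_{23}=\cos\Theta_{12}\cos\Theta_{13}+U\sin\Theta_{12}\sin\Theta_{13}$, where $U$ has density $f_{p-1}$ and is independent of the two angles. Suppose that $U>a/(1+a)$. On the square $[0,\arccos a]^2$ this expression is concave in each angle, and it is at least $a$ at the four corners. Hence
\[
\tau\ge q_+^2\,\PP\{U>a/(1+a)\}.
\]
Put $\delta=a_0^2/4$, so that $a/(1+a)\le a-2\delta$. Integrating $f_{p-1}$ over $[a-2\delta,a-\delta]$, and using $q_+\le f(a)$, we get
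\[
\frac{\tau}{q_+^3}\ge c\,\delta\Big\{\frac{1-(a-\delta)^2}{1-a^2}\Big\}^{(p-3)/2}\ge c\,\delta(1+\delta^2)^{(p-3)/2}.
\]
Since $N\le p^2$ and $p\ge3/c_0$, this exceeds $16N^4$ when $c_0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
For $0\le k\le p$ put
\[
R^{(k)}_{ij}=\sum_{l\le k}X_{il}X_{jl}-\sum_{l>k}X_{il}X_{jl},
\]
so that $R^{(0)}=-R$ and $R^{(p)}=R$. Fix $k\ge1$ and write $X_{ik}=\epsilon_i|X_{ik}|$, with independent uniform signs $\epsilon_i$. Condition on all the $|X_{ik}|$ and on all the other coordinates. Since $\varphi_{ij}$ is nonnegative and nondecreasing, there are $A_{ij},B_{ij}\ge0$ such that
\[
\varphi_{ij}(R^{(k)}_{ij})=A_{ij}+B_{ij}\epsilon_i\epsilon_j,\qquad
\varphi_{ij}(R^{(k-1)}_{ij})=A_{ij}-B_{ij}\epsilon_i\epsilon_j .
\]
By Lemma~\ref{signs}, $\EE\prod\varphi_{ij}(R^{(k)}_{ij})$ is nondecreasing in $k$. This proves \eqref{flip}, using only independence and sign invariance.

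For \eqref{prod}, let $\Psi$ be the product of all factors other than $\varphi_{12}(R_{12})$. By rotation invariance, $\EE(\Psi\mid X_1=x,X_2=x')=\zeta(x^Tx')$ for some function $\zeta$. We claim that $\zeta$ is nondecreasing. Given $r>r'$, choose unit vectors with $x^Tx'=r$ and $x^Tx''=r'$. Rotate them so that $x'-x''$ is a positive multiple of the first basis vector. Then $x$ and $x'$ have positive first coordinates, and $x''$ is $x'$ with its first coordinate negated.

Put $X_1=x$ and $X_2=x'$, keep the other points uniform, and replace each first coordinate $X_{i1}$ by $\epsilon_i|X_{i1}|$. Given everything but the signs, $\Psi$ has the form $\Psi_+$. Lemma~\ref{signs} gives
\[
\tfrac12\{\zeta(r)-\zeta(r')\}=\EE(\epsilon_1\epsilon_2\Psi)\ge0,
\]
as claimed. Two nondecreasing functions of $R_{12}$ are nonnegatively correlated, so $\EE\{\Psi\varphi_{12}(R_{12})\}\ge\EE\Psi\cdot\EE\varphi_{12}(R_{12})$. Removing the factors one at a time proves \eqref{prod}.

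The two stochastic orderings follow on taking $\varphi_{ij}(r)=\mathbf I(r>-\cos\theta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Almost surely a single pair $(i,j)$ attains $L_{n,p}$, and $\Theta_{\min}+\Theta_{\max}<\pi$ exactly when $R_{ij}>0$ for that pair. The pair is determined by the lines $\{\pm X_k\}$. Given these lines, the sign of $R_{ij}$ is uniform. This proves the first claim.

By Theorem~\ref{thm1}, $\PP(\Theta_{\min}>\theta)\le\PP(\pi-\Theta_{\max}>\theta)$ for all $\theta$. For $2\pi/3<\theta<\pi$ the left side is zero and the right side is positive. Integrating over $\theta$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Fix $a_0$ as in Lemma~\ref{nostat}, and then take $c_0$ small enough for all the lemmas. By Lemma~\ref{nostat}, $Q$ is monotone on $(0,a_0]$. By Lemma~\ref{ends}, $Q(0+)<1$ and $Q(a_0)<1$. So $Q<1$ on $(0,a_0]$, and Lemma~\ref{ends} covers all other values of $a$. The case $\nu=1$ with $a=\cos\theta$ is \eqref{one}, and the case $\nu=2$ is \eqref{two}.
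\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
Part (a) follows from Theorem~\ref{thm1}, and the lower bound in (b) from Theorem~\ref{thm2}. A single pair causes rejection with probability $q$, where $(1-q)^N=1-\alpha$. The union bound gives the upper bound $Nq<-N\ln(1-q)=-\ln(1-\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
The hypothesis forces $p\ge16C_0$, so we may assume that $p$ is large. Choose an odd prime $d\in(p/4,p/2]$. Consider the $d^2$ unit vectors
\[
d^{-1/2}\big(e^{2\pi\mathrm i(jx^2+kx)/d}\big)_{x\bmod d},\qquad j,k\bmod d,
\]
in $\mathbb C^d=\RR^{2d}\subset\RR^p$. By the evaluation of quadratic Gauss sums, distinct vectors have inner product at most $d^{-1/2}\le2/\sqrt p$ in absolute value. Select $n$ of them and call them $v_1,\ldots,v_n$.

Given $X_1,\ldots,X_{i-1}$, let $B_i$ be the set of $w\in\RR^p$ such that $|w^Tv|\le1/(2\sqrt p)$ whenever $v$ is a standard basis vector, an $X_j$ with $j<i$, or a $v_j$ with $j>i$. Then $\|w\|\le1/2$ on $B_i$. Let $E_i$ be the event that $X_i=(v_i+w)/\|v_i+w\|$ for some $w\in B_i$. On $E_1\cap\cdots\cap E_n$ we have, for $i<j$,
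\[
|X_i^Tv_j|\le\frac{2(2+\frac12)}{\sqrt p}=\frac5{\sqrt p},
\qquad\text{and hence}\qquad
|X_i^TX_j|\le\frac{2(5+\frac12)}{\sqrt p}=\frac{11}{\sqrt p}=a.
\]

The set $B_i$ is an intersection of at most $2n$ symmetric slabs. Under the centered Gaussian law with covariance $(8n)^{-1}\mathrm{Id}$, each slab has probability at least $1-p/(2n)$, by Chebyshev's inequality. \v{S}id\'ak's inequality \cite{Sidak} states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $B_i$ has Gaussian measure at least $e^{-2p}$, and therefore volume at least $e^{-2p}\{\pi/(4n)\}^{p/2}$.

The set $v_i+B_i$ lies in the ball of radius $3/2$ about $0$, whose volume is at most $(3/2)^p(2\pi e/p)^{p/2}$. The $\sigma$-measure of its radial projection is at least the ratio of the two volumes. Thus $\PP(E_i\mid X_1,\ldots,X_{i-1})\ge(cp/n)^{p/2}$, and
\[
\PP(\Theta_{\min}>\theta)\ge\PP(L_{n,p}\le a)\ge\exp\Big\{-\frac{np}2\ln\frac{n}{cp}\Big\}.
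\]
On the other hand, $\PP(R_{12}>11/\sqrt p)$ has a positive limit as $p\to\infty$. Hence
\[
\PP(|R_{12}|\le a)^N\le\PP(\Theta_{12}>\theta)^N\le e^{-cn^2}.
\]
The first bound exceeds the second once $n/p$ is larger than an absolute constant. This proves Theorem~\ref{thm3}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} Atkinson, K. and Han, W. (2012). \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Lecture Notes in Mathematics 2044, Springer.

\bibitem{Borell} Borell, C. (1973). Complements of Lyapunov's inequality. \emph{Math. Ann.} 205, 323--331.

\bibitem{CFJ} Cai, T., Fan, J. and Jiang, T. (2013). Distributions of angles in random packing on spheres. \emph{J. Mach. Learn. Res.} 14, 1837--1864.

\bibitem{CJ} Cai, T. and Jiang, T. (2012). Phase transition in limiting distributions of coherence of high-dimensional random matrices. \emph{J. Multivariate Anal.} 107, 24--39.

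\bibitem{DLW} Deka, P., Luo, F. and Wu, B. (2025). Rare event probabilities in random geometric graphs. arXiv:2510.09196.

\bibitem{Griffiths} Griffiths, R. B. (1967). Correlations in Ising ferromagnets. I. \emph{J. Math. Phys.} 8, 478--483.

\bibitem{Hansen} Hansen, P. R. (2026). Correlation matrices in high dimensions: volume, spectrum, and extremes. arXiv:2608.04162.

\bibitem{HMS} Hunter, Z., Milojevi\'c, A. and Sudakov, B. (2025). Gaussian random graphs and Ramsey numbers. arXiv preprint.

\bibitem{Jiang} Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. \emph{Ann. Appl. Probab.} 14, 865--880.

\bibitem{MSX} Ma, J., Shen, W. and Xie, S. (2025). An exponential improvement for Ramsey lower bounds. arXiv:2507.12926.

\bibitem{Muirhead} Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem{Perkins} Perkins, W. (2016). Birthday inequalities, repulsion, and hard spheres. \emph{Proc. Amer. Math. Soc.} 144, 2635--2649.

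\bibitem{Prekopa} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

\bibitem{QY} Qi, Y. and Yang, L. (2026). Joint distributions of minimum and maximum angles on high-dimensional spheres. arXiv preprint.

\bibitem{Schoenberg} Schoenberg, I. J. (1942). Positive definite functions on spheres. \emph{Duke Math. J.} 9, 96--108.

\bibitem{Sidak} \v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.

\bibitem{Wolff} Wolff, U. (1989). Collective Monte Carlo updating for spin systems. \emph{Phys. Rev. Lett.} 62, 361--364.

\end{thebibliography}

\end{document}
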